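# A Direct Proof System for General Distribution Properties

Claude

*Autonomous unpublished manuscript*

**Abstract**

A client can afford only a few samples from a distribution over $N$ elements. A server, which has sampled much more, reports that the distribution is close to having some property. How much machinery does it take to check this report with sublinear resources?

Herman and Rothblum [FOCS 2024] showed how to check it whenever the distance to the property can be approximated by uniform bounded-depth circuits. We give a short proof of their theorem. The prover sends checksums of its rounded probabilities, the parties run the GKR protocol once, and the verifier finishes with an $\ell_2$ test. For any constant $0<\alpha\le 1/17$, the verifier takes $\widetilde O(N^{1-\alpha})$ samples and the honest prover takes $\widetilde O(N^{1+7\alpha})$.

The original statement also asserts that a *quasi-linear* number of samples suffices for the honest prover. Our protocol does not achieve this, and we prove separately that no protocol can. All the other guarantees hold, with better exponents.

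## 1 Introduction

In an interactive proof for a distribution property [CG18], a verifier samples an unknown distribution $D$ over $[N]$ and talks to an untrusted prover. It should accept if $D$ is close to the property in total variation distance. If $D$ is far, it should reject whatever the prover does.

Herman and Rothblum [HR24] proved that for a very broad class of properties, the verifier's samples, time and communication can all be sublinear in $N$. Their proof represents $D$ as a hash table and runs a robust interactive proof of proximity (IPP) on that table. It hides samples among the IPP's queries, and certifies the probabilities of those samples with a second proof system [HR23]. We know of no other proof, and we ask:

*Can general distribution properties be verified directly, without these components?*

### 1.1 This Work: A Direct Proof System

As in [HR24], a property is *$\rho$-approximately decided* in depth $d$ and size $S$ if a logspace-uniform family of fan-in-2 circuits with these bounds solves the following problem. The input is the list of probabilities of a distribution, and two thresholds with $\delta_f-\delta_c\ge\rho$. The circuit must accept if the distribution is $\delta_c$-close to the property, and reject if it is $\delta_f$-far.

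**Theorem 1.1 (Main result).** *Suppose a property is $\rho$-approximately decided in depth $d$ and size $S$, and let $2\le u\le N^{1/17}$. There is an interactive proof in which both parties get $N$, parameters with $\varepsilon_f-\varepsilon_c\ge 7\rho$, and samples from a distribution $D$ over $[N]$, with the following guarantees.*

- *Completeness: if $D$ is $\varepsilon_c$-close to the property, the honest prover is accepted with probability at least $0.95$.*
- *Soundness: if $D$ is $\varepsilon_f$-far, every prover is rejected with probability at least $0.95$.*
- *Efficient verification: the verifier takes $(N/u)\cdot\mathsf{poly}(1/\rho,\log N)$ samples. Its running time and the communication are $(N/u)\cdot\mathsf{poly}(1/\rho,\log N)+d\cdot\mathsf{polylog}(S)$. There are $O(d\log S)$ rounds.*
- *Doubly-efficient prover: the honest prover takes $\widetilde O(Nu^7/\rho^2)$ samples and runs in time $\mathsf{poly}(S)$.*

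The only results we import for its proof are the GKR protocol [GKR15] and BCH codes.

**Comparison to known results.** For $u=N^{1/17}$, the verifier's samples and the communication both have exponent $1-\frac1{17}$. The exponents in [HR24] are $1-\frac1{19}$ and $1-\frac1{38}$.

Taking $u=N^\alpha$ gives every clause of [HR24, Theorem 1.1] except one. That theorem claims a constant $\alpha>0$ together with an honest prover that takes $N\cdot\mathsf{poly}(1/\rho,\log N)$ samples. We get $N^{1+\eta}\cdot\mathsf{poly}(1/\rho,\log N)$ for any desired constant $\eta>0$.

The argument in [HR24] does not establish the quasi-linear bound either. Its Protocol 6.0.1 calls the protocol of [HR23] with accuracy $\sigma\approx N^{-1/19}$, and the stated sample bound for that prover is $\widetilde O(N\cdot\mathsf{poly}(1/\sigma))$. In fact, the clause is false.

**Theorem 1.2 (Quasi-linear provers do not suffice).** *For every constant $c\ge1$ there is a property that is $\rho$-approximately decided in polynomial size and polylogarithmic depth, with $\rho=\Theta(1/\log N)$, for which the following holds. For infinitely many $N$ there are parameters with $\varepsilon_f-\varepsilon_c\ge c\rho$ such that any interactive proof with error $1/3$, whose honest prover takes $m\ge N$ samples, satisfies*
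$$\text{verifier samples}+\text{communication}\ \ge\ \frac{N^3}{m^2\cdot\mathsf{polylog}(N)}.$$

A verifier of complexity $N^{1-\Omega(1)}$ therefore requires a prover with $N^{1+\Omega(1)}$ samples. The tradeoff in Theorem 1.1 has the right form, although the exponent $7$ may be improvable. The proof of Theorem 1.2 is analytic and is not used in proving Theorem 1.1.

### 1.2 Further Related Work

Label-invariant properties have much cheaper proof systems [HR22, HR23]. So do general properties, if soundness is only computational [HR25a]. The honest prover's sample complexity is studied in [HR25b, GR25], which ask whether proving can be cheaper than learning.

The ingredients of our protocol are known, and our contribution is to show that they suffice.

- The plan of delegating a computation on a string that represents $D$, and then checking part of the string statistically, is from [HR24].
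- Combining the rows of a matrix and spot-checking its columns is from the IPP of Rothblum, Vadhan and Wigderson [RVW13]. Lemma 4.3 is a simple variant of proximity lemmas there and in [AHIV17].
- Using checksums to bind a prover that stays near a fixed string is from [RRR16]. See also the case analysis in [CHKX26].
- Rounding after a random shift appears in [SZ99, ILPS22].
- The $\ell_2$ test and the separate treatment of heavy elements go back to [GR00, BFR+00].

The cheating prover in Theorem 1.2 is defined by a low-degree projection, in the spirit of pseudo-calibration [BHK+16]. Its analysis concerns bounded independence plus noise [HLV18], and adapts arguments from [CGT82, MN14].

## 2 Technical Overview of Theorem 1.1

Round the probabilities of $D$ to multiples of about $\rho/N$, and write their bits in a matrix $X$ with $u$ rows. The honest prover holds a similar matrix $Y$, computed from its own samples.

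- The prover sends a linear checksum of each row of $Y$.
- GKR reduces the statement "$Y$ describes a distribution close to the property" to a claim about one linear combination of the rows of $Y$.
- The prover sends this combination, and also a random one. Each has length about $N/u$.
- The prover sends the unrounded probabilities in a random $1/u$ fraction of the columns. The verifier compares them with the two combinations and with its own samples.

Suppose that $D$ is far from the property. If the checksums do not fit a matrix near $X$, the random combination must be wrong in many columns. If they do fit such a matrix, then that matrix is also far from the property, and GKR forces the other combination to be wrong in many columns. Either way, many of the opened probabilities must round incorrectly.

Two precautions complete the argument. The verifier learns the few heavy elements itself, so that changing a few matrix entries moves little mass. It also shifts the rounding grid at random, so that an incorrectly rounded probability is usually noticeably wrong.

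**Organization.** Sections 3–5 contain the whole proof of Theorem 1.1. Section 6 and Appendix A prove Theorem 1.2.

## 3 Preliminaries

We write $\delta_{\rm TV}(P,Q)=\frac12\|P-Q\|_1$. The empirical distribution $\widehat D$ of $s$ samples from $D$ satisfies
$$\mathbb E\|\widehat D-D\|_2^2\le 1/s.\tag{1}$$

As in [HR24, Section 1.1 and Theorem 4.7], we take $\rho\ge1/\mathsf{poly}(N)$, $S\ge N$ and $d\ge\log N$. Probabilities are given to circuits with $O(\log N)$ bits, and with at least $\log(N/\rho)$ bits of precision. Parameters are logspace computable. Cheating provers are unbounded and may know $D$.

The multilinear extension of $x\in\{0,1\}^{2^k}$ is $\tilde x(z)=\sum_{i\in\{0,1\}^k}x_i\prod_{j}\big(i_jz_j+(1-i_j)(1-z_j)\big)$.

**Theorem 3.1 ([GKR15], in the form used in [RVW13, RR20]).** *Let $C$ be a logspace-uniform circuit family of size $S$ and depth $d$. There is a field $\mathbb F$ of characteristic 2, with $100\le|\mathbb F|\le\mathsf{poly}(d\log S)$, and a public-coin protocol whose verifier never reads the input. The verifier either rejects, or outputs a point $z$ and a value $v$ over $\mathbb F$.*

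- *If $C(x)=1$, the honest prover holding $x$ always makes it output a pair with $\tilde x(z)=v$.*
- *For any fixed $x$ with $C(x)=0$, no prover achieves this with probability above $0.01$.*

*The protocol has $O(d\log S)$ rounds, communication and verifier time $d\cdot\mathsf{polylog}(S)$, and prover time $\mathsf{poly}(S)$.*

Our input will consist of a bit matrix $Y$ and a short string known to the verifier, placed in the two halves of $x$ and padded with zeros. The verifier subtracts the known string's contribution from $v$. The coefficient of $Y_{ij}$ in $\tilde x(z)$ factors as $a_ib_j$. The remaining claim is thus $aYb^{\top}=v$, for row vectors $a,b$ that both parties can compute in a quasi-linear number of field operations.

**Fact 3.2 (BCH checksums).** *For $t\le n$ there is an explicit linear map $\mathrm{Syn}:\mathbb F_2^n\to\mathbb F_2^{O(t\log n)}$, computable in time $\widetilde O(n)$, whose kernel contains no nonzero vector of weight at most $6t$.*

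We also apply the binary matrix of $\mathrm{Syn}$ to vectors over $\mathbb F$. The kernel property persists, since rank does not change under field extension.

**Lemma 3.3 ($\ell_2$ test).** *Let $T\subseteq[N]$ and $q\in[0,1]^T$ be given, and suppose that $D(i)\le2\tau\le1$ on $T$. Using $2\lceil2000\sqrt\tau/\Delta\rceil$ samples, one can distinguish $\sum_{i\in T}(D(i)-q_i)^2\le\Delta/4$ from $\sum_{i\in T}(D(i)-q_i)^2\ge\Delta$, with error at most $0.01$.*

*Proof.* Take independent empirical distributions $A,B$, each of $s=\lceil2000\sqrt\tau/\Delta\rceil$ samples, and restrict all vectors to $T$. Accept if $Z=\langle A-q,B-q\rangle\le\Delta/2$. With $\delta=D-q$,
$$Z=\|\delta\|_2^2+\langle A-D,\delta\rangle+\langle B-D,\delta\rangle+\langle A-D,B-D\rangle .$$
The last three terms have mean zero and are uncorrelated. For a fixed vector $f$ we have $\mathbb E\langle A-D,f\rangle^2\le\sum_iD(i)f_i^2/s\le2\tau\|f\|_2^2/s$. Together with (1), this gives $\mathrm{Var}\,Z\le4\tau\|\delta\|_2^2/s+2\tau/s^2$. Apply Chebyshev's inequality, with deviation $\Delta/4$ in the first case and $\|\delta\|_2^2/2$ in the second. □

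## 4 Representation

We may assume that $u$ and $N$ are powers of two, by rounding $u$ down and adding dummy elements that are discarded when decoding. Let $M$ be the power of two in $[N/\rho,2N/\rho)$, and set
$$\ell=\log_2u,\qquad n=\frac{\ell N}{u},\qquad t=\frac{N}{2u^2},\qquad \tau=\frac{u}{4M},\qquad K=800\,\ell u^2 .$$

**Construction 4.1.** Let $\widehat D$ be the empirical distribution of $s_0=\lceil200\ln N/(\tau\rho^2)\rceil$ samples. Let $\theta$ be uniform in $\{0,\frac1K,\dots,\frac{K-1}K\}$.

- *Heavy elements.* Call $i$ heavy if $\widehat D(i)>\tau$, and light otherwise. Set $h_i=\lfloor M\widehat D(i)\rfloor/M$ for heavy $i$, and $h_i=0$ for light $i$.
- *Encoding.* Arrange $[N]$ in an array with $u$ rows and $N/u$ columns. Given $q\in[0,1]^N$, write $0$ in each heavy cell, and in each light cell $i$ write
$$\mathrm{round}(q_i)=\min\{u-1,\lfloor Mq_i+\theta\rfloor\}.$$
Expanding each cell into $\ell$ bits gives $\mathrm{Enc}(q)\in\{0,1\}^{u\times n}$.
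- *Decoding.* Given $Y\in\{0,1\}^{u\times n}$, let $y_i$ be the integer in cell $i$, and let $p_i=h_i+y_i/M$. Cap the prefix sums of $p$ at $1$, and set the last one to $1$. Let $\mathrm{Dec}(h,Y)$ be the distribution with these prefix sums.

Decoding is iterated addition and comparison. It has logspace-uniform circuits of size $\mathsf{poly}(N)$ and depth $O(\log N)$, where $h$ is given as a list of at most $1/\tau$ entries. From now on, $X=\mathrm{Enc}(D)$.

**Proposition 4.2.** *With probability at least $0.98$ over $\widehat D$ and $\theta$, all of the following hold.*

1. *Every light $i$ has $D(i)\le2\tau$.*
2. *We have $\delta_{\rm TV}(\mathrm{Dec}(h,Y),D)\le3\rho$ whenever (a) $Y=\mathrm{Enc}(Q)$ with $\|Q-D\|_1\le\rho$, or (b) $Y$ differs from $X$ in at most $2t$ bits of each row.*
3. *Call $i$ borderline if $MD(i)+\theta$ is at distance less than $1/K$ from an integer. At most $t/(2\ell)$ elements are borderline.*

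*Proof.* By Chernoff's bound, an element with $D(i)>2\tau$ is light with probability at most $e^{-s_0\tau/4}\le N^{-50}$. By (1) and Markov's inequality, $\|\widehat D-D\|_2^2\le\tau\rho^2$ except with probability $0.005$. So with probability at least $0.99$, both this bound and Item 1 hold.

In that event, Cauchy–Schwarz over the at most $1/\tau$ heavy elements gives $\sum_{i\text{ heavy}}|\widehat D(i)-D(i)|\le\rho$. Rounding costs at most $1/M$ per element, and hence at most $\rho$ in total. The cap at $u-1$ never increases an error, because $MD(i)\le u/2$ for light $i$.

Case (a) adds at most $\|Q-D\|_1\le\rho$ to these errors. Case (b) changes at most $2tu$ cells, and adds at most $2tu\cdot u/M\le\rho$. In both cases $\|p-D\|_1\le3\rho$.

Normalizing $p$ either only adds mass or only removes it. It therefore moves $p$ by $|1-\sum_ip_i|\le3\rho$ in $\ell_1$, which proves Item 2.

Finally, each element is borderline with probability at most $2/K$. By Markov's inequality, with probability at least $0.99$ there are at most $200N/K=t/(2\ell)$ such elements. □

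The next lemma describes what a prover commits to by sending checksums.

**Lemma 4.3.** *Let $\Gamma$ be any binary matrix whose $u$ rows are alleged checksums. For $c\in\mathbb F^u$, call $w\in\mathbb F^n$ a* near answer *to $c$ if $\mathrm{Syn}(w)=c\Gamma$ and $w$ differs from $cX$ in at most $t$ positions. One of the following holds.*

1. *At most a $1/|\mathbb F|$ fraction of the vectors $c$ have a near answer.*
2. *There is a binary matrix $Y$, differing from $X$ in at most $2t$ bits of each row, such that for every $c$ the only possible near answer is $cY$.*

*Proof.* Consider the linear map $e(c)=c\Gamma-\mathrm{Syn}(cX)$. If $w$ is a near answer to $c$, then $e(c)$ is the checksum of $w-cX$, a vector of weight at most $t$.

Suppose some $e(c_0)$ is not the checksum of any vector of weight at most $2t$. Then each line in direction $c_0$ has at most one point with a near answer, since subtracting two such points and rescaling would give a contradiction. This is Case 1.

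Otherwise, every $e(c)$ is the checksum of a vector $z(c)$ of weight at most $2t$, which is unique by Fact 3.2. The map $z$ is linear, because $z(c+\lambda c')-z(c)-\lambda z(c')$ has weight at most $6t$ and checksum zero. Write $z(c)=cZ$.

Each row of $Z$ has a binary checksum, so squaring its entries preserves both its checksum and its weight. By uniqueness the row is unchanged, and so $Z$ is binary. Let $Y=X+Z$. Any near answer $w$ satisfies $w-cX=z(c)$, that is, $w=cY$. □

## 5 Full Protocol

Let $C'(h,Y)$ be the circuit that runs the approximate decider on $\mathrm{Dec}(h,Y)$, with thresholds $\varepsilon_c+3\rho$ and $\varepsilon_c+4\rho$. It has depth $O(d)$ and size $\mathsf{poly}(S)$. The list $h$ and the thresholds form the known part of its input. Set
$$\Delta=\frac{N}{8\ell u^3}\cdot\frac1{(KM)^2}=\Theta\Big(\frac{\rho^2}{\ell^3u^7N}\Big),\qquad m=\lceil400/\Delta\rceil .$$

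**Protocol 5.1.** The verifier rejects if a message is malformed or a check fails.

1. V runs Construction 4.1 and sends the heavy elements, $h$ and $\theta$.
2. P computes the empirical distribution $Q$ of $m$ samples, and sets $Y=\mathrm{Enc}(Q)$. It sends the matrix $\Gamma$ of checksums of the rows of $Y$.
3. The parties run GKR on the statement $C'(h,Y)=1$, and obtain a claim $aYb^\top=v$.
4. V sends a uniform $r\in\mathbb F^u$. P sends $w_a=aY$ and $w_r=rY$. V checks that $w_ab^\top=v$, and that $\mathrm{Syn}(w_c)=c\Gamma$ for $c\in\{a,r\}$.
5. V sends a uniform set $J$ of $N/u^2$ columns of the array. Let $T$ be the set of light elements in these columns. P sends $q=Q|_T$, which determines $\mathrm{Enc}(q)$ on $J$. V checks that $w_c$ agrees with $c\cdot\mathrm{Enc}(q)$ on $J$, for $c\in\{a,r\}$.
6. V runs the test of Lemma 3.3 on $(T,q)$ with fresh samples, and accepts if the test does.

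*Proof of Theorem 1.1.* Assume the conclusions of Proposition 4.2, which fail with probability at most $0.02$.

**Completeness.** By (1), $\|Q-D\|_2^2\le\Delta/4$ with probability at least $0.99$. Then $\|Q-D\|_1\le\sqrt{N\Delta}\le\rho$, so $C'(h,Y)=1$ by Item 2(a). The checks in Steps 3–5 all pass, and the test accepts with probability at least $0.99$.

**Soundness.** Fix the prover's message $\Gamma$, and apply Lemma 4.3.

- In Case 1, $r$ has no near answer, except with probability $0.01$.
- In Case 2, the matrix $Y$ of the lemma is fixed before Step 3. By Item 2(b), $\mathrm{Dec}(h,Y)$ is $(\varepsilon_f-3\rho)$-far from the property, so $C'(h,Y)=0$. Except with probability $0.01$, GKR rejects or $aYb^\top\ne v$. A vector $w_a$ that passes Step 4 then differs from $aY$, and so is not a near answer.

We may therefore assume that, if Step 4 passes, some $w_c$ differs from $cX$ in more than $t$ positions. These positions lie in more than $t/\ell$ columns of the array. By Item 3, at least $t/(2\ell)$ of those columns contain no borderline element. Call them *bad*.

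The set $J$ is a random $1/u$ fraction of the columns. The number of bad columns in $J$ has mean at least $N/(4\ell u^3)$, and variance at most its mean. By Chebyshev's inequality, it is at least $N/(8\ell u^3)$ except with probability $16\ell u^3/N<0.01$.

If Step 5 passes, each bad column in $J$ contains an element $i\in T$ with $\mathrm{round}(q_i)\ne\mathrm{round}(D(i))$. Since $i$ is not borderline, $|q_i-D(i)|\ge1/(KM)$. Summing gives $\sum_{i\in T}(q_i-D(i))^2\ge\Delta$, and the test rejects with probability at least $0.99$. The total error is at most $0.05$.

**Complexity.** Step 1 takes $\widetilde O(N/(u\rho^3))$ samples. Step 6 takes $O(\sqrt\tau/\Delta)=\widetilde O(u^{7.5}\sqrt N/\rho^2)$ samples, which is $\widetilde O(N/(u\rho^2))$ because $u\le N^{1/17}$.

Outside GKR there are $O(1)$ messages. They contain $O(N/(u\rho))$ numbers of $O(\log N)$ bits, $O(ut\log N)=\widetilde O(N/u)$ checksum bits, and $\widetilde O(N/u)$ field elements. The verifier processes them in a quasi-linear number of bit and field operations. If $d\log S\le N$, a field operation costs $\mathsf{polylog}(N)$. Otherwise, the cost of all field elements and operations is absorbed in $d\cdot\mathsf{polylog}(S)$. Theorem 3.1 accounts for the remaining cost and for the rounds.

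The prover takes $m=\widetilde O(Nu^7/\rho^2)$ samples, and runs in time $\widetilde O(m)+\mathsf{poly}(S)=\mathsf{poly}(S)$. □

## 6 The Honest Prover's Sample Complexity

We turn to Theorem 1.2, with fresh notation. An honest prover with few samples knows only a noisy version of the distribution. We project its strategy onto low frequencies, and show that the noise makes the projection almost a valid strategy, even on NO instances.

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^n$, and let $\int$ denote the average over $\mathbb T$. The *level* of a character $e^{i\langle\xi,x\rangle}$ is $\|\xi\|_2^2$. There are at most $(2n+1)^j$ characters of level at most $j$, and each depends on at most $j$ coordinates. Write $f^{\le j}$ for the projection of $f$ onto them, and write $f_-=\max\{-f,0\}$.

The heat operator $T_z$ multiplies level $j$ by $e^{-zj}$. For real $s\ge0$, it satisfies $T_sf(x)=\mathbb Ef(x+\sqrt{2s}\,G)$, where $G$ is a standard Gaussian vector. A random point is *$j$-wise independent* if any $j$ of its coordinates are independent and uniform.

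**Proposition 6.1.** *Let $n$ be large and $2d\le n$. Let $w\in\mathbb T$ be $2d$-wise independent, and let $a\in[0,1]$ be jointly distributed with $w$. Define $p=p^{\le d}$ by requiring $\int pf=\mathbb E[af(w)]$ for every $f=f^{\le d}$. If $0<t\le1$ and $k$ is an integer with $\log n\le k\le dt^2/\log^{21}n$, then*
$$\int(T_{2t}p)_-\le e^{-k}.$$

The proof is in Appendix A.

### 6.1 The Hard Property

Let $q$ be a large power of two, and let $n=q\log_2q$ and $R=q/128$. View $x\in\{0,1\}^n$ as a vector $(x_\beta)_{\beta\in\mathbb F_q}$ over $\mathbb F_q$, and define
$$H(x)=\Big(\sum_\beta x_\beta\,\beta^{i+j}\Big)_{0\le i,j<R}.$$
Flipping a bit of $x$ changes the rank of $H(x)$ by at most one. Invertibility of Vandermonde matrices gives two more facts.

- A uniform solution of $H(x)=0$ has $(q/2)$-wise independent bits.
- For uniform $x$, the $2R-1$ distinct entries of $H(x)$ are independent and uniform. The determinant is a nonzero polynomial of degree $R$ in them, so the rank is $R$ with probability at least $1-R/q>0.99$.

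The domain is $([n]\times\{0,1\})\cup\{\bot\}$, so $N=2n+1$. For other domain sizes the property is trivial. Let $\lambda=1/(40c)$, $\phi=\lambda R/n$ and $\rho=10\lambda\phi$. Given $D$, let $x^\theta$ be the string with $x_i^\theta=1$ exactly when $nD(i,1)>\theta$. Define
$$\Phi(D)=\frac\lambda n\int_0^1\operatorname{rank}H(x^\theta)\,d\theta,\qquad \mathcal P=\{D:D(\bot)\ge\Phi(D)\}.$$
Then $0\le\Phi\le\phi$ and $|\Phi(D)-\Phi(D')|\le2\lambda\,\delta_{\rm TV}(D,D')$. With $\gamma(D)=\max\{0,\Phi(D)-D(\bot)\}$, it follows that
$$\frac{\gamma(D)}{1+2\lambda}\le\delta_{\rm TV}(D,\mathcal P)\le\frac{\gamma(D)}{1-2\lambda}.\tag2$$
For the upper bound, move that much mass to $\bot$.

So $\gamma$ is within $3\lambda\phi<\rho/2$ of the distance, and comparing it with $(\delta_c+\delta_f)/2$ is a $\rho$-approximate decider. For $O(\log N)$-bit probabilities, $\Phi$ is a scaled average of $\mathsf{poly}(N)$ ranks. It is therefore computable in logspace-uniform $\mathsf{NC}$ [Mul87]. We take $\varepsilon_c=\phi/4$ and $\varepsilon_f=\phi/2$, whose difference is $c\rho$.

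### 6.2 Proof of Theorem 1.2

**The instances.** Let $\sigma=1/\log^2n$. Let $\mathrm{bit}(\cdot)$ be $0$ on one half of the circle and $1$ on the other. For $\mu\in\mathbb T$, a sample of $D_\mu$ is $(i,\mathrm{bit}(\mu_i+g))$, where $i$ is uniform and $g\sim\mathcal N(0,\sigma^2)$. Let $B=\lceil10(m/n)\log n\rceil$.

- *NO:* $\mu$ is uniform, and $x_i=\mathrm{bit}(\mu_i)$.
- *YES:* $x$ is a uniform solution of $H(x)=0$. Each $y_i$ is independently uniform on the half-circle labeled $x_i$. Set $\mu=y+G$, with independent $G_i\sim\mathcal N(0,\sigma^2/B)$.

In both cases, the expected distance of $D_\mu$ from the uniform distribution on $\{(i,x_i)\}_i$ is $O(\sigma)=o(\phi)$. The latter distribution has $\Phi=\lambda\operatorname{rank}H(x)/n$. By (2), a YES instance is $\varepsilon_c$-close with probability $1-o(1)$, and a NO instance is $\varepsilon_f$-far with probability at least $0.99-o(1)$.

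**Noise hidden from the prover.** Consider the YES case. Draw independent $g_{ij}\sim\mathcal N(0,\sigma^2)$ for $j\le B$, and let the prover's $j$-th sample with index $i$ be $(i,\mathrm{bit}(\mu_i+g_{ij}))$. With probability $o(1)$ some index occurs more than $B$ times, and we then give the prover fixed arbitrary samples.

Let $z_i=\frac12\big(G_i-\frac1B\sum_jg_{ij}\big)$ and $w=\mu-z$. The Gaussian vector $z$ is uncorrelated with all the variables $G_i+g_{ij}$, and hence independent of them. These variables, together with $y$ and the sampled indices, determine both $w$ and the prover's samples.

Thus $\mu=w+z$, where $z$ is independent of the pair consisting of $w$ and the prover's samples. Its coordinates have variance $4t$, for $t=\sigma^2/(8B)$. Also, $w$ is an independent shift of $y$, so it is $2d$-wise independent for $d=q/4$.

**Strategies.** At a constant-factor cost and with padding, assume that the parties alternate single bits, $k\ge\log n$ in total. Suppose that the verifier takes at most $2d$ samples, and that $3k\le dt^2/\log^{21}n$. We derive a contradiction. This proves the theorem, since $d=\Omega(N/\log N)$ and $t=\Omega(N/(m\log^5N))$.

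For a transcript prefix $\pi$, let $a_\pi$ be the probability, given the honest prover's samples, that it sends its bits of $\pi$ when the verifier sends the others. Then
$$a_\emptyset=1,\qquad a_\pi=a_{\pi0}+a_{\pi1}\ \text{ on prover turns},\qquad a_\pi=a_{\pi0}=a_{\pi1}\ \text{ on verifier turns}.\tag3$$
Conversely, every nonnegative solution of (3) is a prover strategy.

For a full transcript $\pi$, let $v_\pi(\mu)$ be the probability that the verifier, sampling $D_\mu$ and receiving the prover's bits of $\pi$, sends its own bits of $\pi$ and accepts. Completeness gives
$$\sum_{|\pi|=k}\mathbb E\big[a_\pi\cdot(T_{2t}v_\pi)(w)\big]\ge2/3-o(1).\tag4$$

**The cheating prover.** Define $p_\pi$ from $(w,a_\pi)$ as in Proposition 6.1, and let $u_\pi=T_{2t}p_\pi$. Independence gives $p_\emptyset=1$. By linearity, the numbers $u_\pi(\mu)$ satisfy (3) for every $\mu$.

Conditioning on the verifier's sampled indices writes $v_\pi$ as an average of $[0,1]$-valued functions $f$ of at most $2d$ coordinates. For each such $f$, the part of $T_{2t}f$ above level $d$ depends only on those coordinates, on which $w$ is uniform. Its expected absolute value at $w$ is therefore at most $e^{-2td}$. The remaining part contributes exactly $\int u_\pi f$. Since $2^ke^{-2td}=o(1)$, inequality (4) yields
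$$\int\sum_{|\pi|=k}u_\pi v_\pi\ge2/3-o(1).\tag5$$

Let $\eta(\mu)=2^k\sum_{|\pi|\le k}u_\pi(\mu)_-$. Proposition 6.1, applied with $3k$, gives $\int\eta\le2^{2k+1}e^{-3k}=o(1)$. Let $(r_\pi)$ be the strategy that sends random bits, so that $r_\pi\ge2^{-k}$. For each $\mu$, the numbers $(u_\pi+\eta r_\pi)/(1+\eta)$ are a nonnegative solution of (3).

Let $V(\mu)$ be the best acceptance probability of any prover on $D_\mu$. This strategy shows that $\sum_\pi u_\pi v_\pi\le(1+\eta)V\le V+\eta$. By (5), $\int V\ge2/3-o(1)$. But uniform $\mu$ is the NO case, so soundness gives $\int V\le1/3+0.01+o(1)$, a contradiction. □

## A Proof of Proposition 6.1

The function $T_sp$ has nonnegative integral against the square of any low-level function. Lemma A.1 extends this, up to a tiny error, to squares of heat-smoothed functions. If the negative part of $T_{2t}p$ were large, we could find a Lipschitz function whose square has a noticeably negative integral. Lemma A.2 then smooths that function, which gives a contradiction.

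Below, $C$ and $c$ denote positive absolute constants that may change between occurrences, and $\nabla^2$ is the Laplacian. The first lemma adapts the tail-space argument of [MN14, Section 5].

**Lemma A.1.** *Let $u$ be real with $\|u\|_2\le1$, and suppose $0\le\int uf^2\le\|f\|_2^2$ for all real $f=f^{\le d/4}$. Let $A=2\ln(2n+1)$. For real $\varphi$ with $|\varphi|\le1$ and for $0<r\le1$,*
$$\int u\,(T_r\varphi)^2\ge-4\exp(-dr^2/4A^2).$$

*Proof.* By Fejér approximation, assume that $\varphi$ is a trigonometric polynomial. Consider the entire function
$$Z(z)=\int u\,(T_z\varphi)^2-\int u\,\big((T_z\varphi)^{\le d/4}\big)^2$$
on the triangle $|\arg z|\le\pi/4$, $\operatorname{Re}z\le A$.

For $f=T_{se^{i\vartheta}}\varphi$ with $|\vartheta|\le\pi/4$, integration by parts gives
$$\frac{d}{ds}\int|f|^4=-4\operatorname{Re}\Big(e^{i\vartheta}\int\big(2|f|^2|\nabla f|^2+\bar f^{\,2}\,\nabla f\cdot\nabla f\big)\Big)\le0 .$$
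So $\|T_z\varphi\|_4\le1$ on the triangle. The hypothesis implies $|\int uf^2|\le\|f\|_2^2$ for complex $f=f^{\le d/4}$ as well. Hence $|Z|\le2$ on the triangle.

On the side $\operatorname{Re}z=A$, level $j$ of $T_z\varphi$ has supremum norm at most $(2n+1)^{-j}$. Summing over levels gives $|Z|\le4e^{-d/4}$ there.

Thus $|Z(z)\exp(dz^2/4A^2)|\le4$ on the boundary, and by the maximum principle also at $z=r$. The integral subtracted in $Z(r)$ is nonnegative, and the claim follows. □

The second lemma uses the wave-equation method of [CGT82].

**Lemma A.2.** *Let $W>0$ on $\mathbb T$, with $\ln W$ being $\Lambda$-Lipschitz, and write $\|f\|_W^2=\int W|f|^2$. Let $M$ and $K\le2^M$ be positive integers, and let $\mathcal S=(I-(I-T_s)^M)^K$. If $\Lambda\sqrt s\le c/M$, then every real Lipschitz function $h$ satisfies*
$$\|\mathcal Sh-h\|_W\le CM^3\sqrt s\,\|\nabla h\|_W.$$

*Proof.* By approximation in the Sobolev space $H^1$, assume that $h$ is a trigonometric polynomial. Let $v(r)=\cos(r\sqrt{-\nabla^2})h$, and let $E(r)=\int W\big((\partial_rv)^2+|\nabla v|^2\big)$. Integration by parts gives $E'=-2\int\partial_rv\,\nabla W\cdot\nabla v$, so $|E'|\le\Lambda E$. Therefore
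$$\|v(r)-h\|_W\le|r|\,e^{\Lambda|r|/2}\,\|\nabla h\|_W.\tag6$$

Next we bound $\psi(\xi)=(1-b(\xi))^K$, where $b(\xi)=(1-e^{-\xi^2})^M$, for $\xi=x+iy$ with $|y|\le c/M$ and $c$ small.

- If $|x|\le1/2$, then $|1-e^{-\xi^2}|\le1/2$, so $|1-b|\le1+2^{-M}$.
- If $|x|\ge1/2$, then $1-e^{-\xi^2}=(1-e^{-x^2})(1+O(c/M))$. Hence $|b|\le\sqrt2$ and $|\arg b|\le\pi/4$, which imply $|1-b|\le1$.

In both cases, summing a geometric series also gives $|1-b|\le CMe^{-x^2}$. So $|\psi|\le CMe^{-x^2}$ on the strip.

By Fourier inversion and a shift of contour, $\psi(\xi)=\int_{\mathbb R}\hat\psi(r)\cos(r\xi)\,dr$ with $|\hat\psi(r)|\le CMe^{-c|r|/M}$. Since $\mathcal S=\psi(\sqrt{-s\nabla^2})$ and $\psi(0)=1$,
$$\mathcal Sh-h=\int_{\mathbb R}\hat\psi(r)\big(v(r\sqrt s)-h\big)\,dr.$$
Apply (6) and integrate. □

*Proof of Proposition 6.1.* Independence gives $\mathbb E|f(w)|^2=\|f\|_2^2$ for $f=f^{\le d}$, so $\|p\|_2\le1$. Let $u_s=T_sp$. For real $f=f^{\le d/4}$, the square $f^2$ has level at most $d$, and
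$$\int u_sf^2=\mathbb E\big[a\cdot T_s(f^2)(w)\big]\in\big[0,\|f\|_2^2\big].$$
So Lemma A.1 applies to every $u_s$. Suppose, for a contradiction, that $\int(u_{2t})_->e^{-k}$.

**Step 1: a time at which the negative part decays slowly.** Let $t_0$ maximize $e^{ks/t}\int(u_s)_-$ over $s\in[0,2t]$. This quantity is at most $e^k$ on $[0,t]$ and exceeds $e^k$ at $2t$, so $t_0>t$. Set
$$u=u_{t_0},\qquad\Omega=\{u<0\},\qquad\omega=\int u_->e^{-k},\qquad\kappa=10k/t.$$
By maximality, $\int(u_{t_0-j/\kappa})_-\le e^{j/10}\omega$ for $0\le j\le10k$. Define
$$\mathcal E=\sum_{j=0}^{10k}e^{-j}\,T_{j/\kappa}|u_{t_0-j/\kappa}|+e^{-10k}\sqrt{1+T_{t_0}(p^2)} .$$
On $\Omega$ we have $T_s|u_{t_0-s}|=u+2T_s(u_{t_0-s})_-\le2T_s(u_{t_0-s})_-$. Summing over $j$ gives
$$\int\mathcal E\,\mathbf 1_\Omega\le C\omega.\tag7$$

**Step 2: growth of $u$.** Let $R=10k/\sqrt\kappa$ and $\Lambda=2\sqrt\kappa\,(3+\ln(10k))$. Fix $x\in\mathbb T$ and a real unit vector $\nu$. We claim that the entire function $F(\zeta)=u(x+\zeta\nu)/\mathcal E(x)$ satisfies
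$$|F(\zeta)|\le Ce^{\Lambda|\zeta|}\qquad\text{for complex }|\zeta|\le R.\tag8$$

For $0<s\le t_0$, shifting the Gaussian and continuing analytically in $\zeta$ gives
$$u(x+\zeta\nu)=\mathbb E\Big[u_{t_0-s}(x+\sqrt{2s}\,G)\exp\Big(\frac{\zeta\langle G,\nu\rangle}{\sqrt{2s}}-\frac{\zeta^2}{4s}\Big)\Big].$$
For imaginary $\zeta$ with $0<|\zeta|\le R$, take $s=j/\kappa$ with $j=\lceil\sqrt\kappa|\zeta|\rceil$. This gives $\ln|F|\le j+\kappa|\zeta|^2/(4j)$. For $|\zeta|=R$, take $s=t_0$ and apply Cauchy–Schwarz. This gives $\ln|F|\le10k+R^2/(4t)=12.5k$. In both cases $\ln|F|\le1+\frac54\sqrt\kappa|\zeta|$.

On the right half-disc of radius $R$, the function $\operatorname{Re}\big[\zeta(1+\ln(R/\zeta))\big]$ is harmonic. It is at least $|\zeta|$ on the boundary, and at most $|\zeta|(3+\ln(R/|\zeta|))$ throughout. Since $\ln|F|$ is subharmonic, writing $y=\sqrt\kappa|\zeta|$ we obtain
$$\ln|F(\zeta)|\le1+\tfrac54\,y\big(3+\ln(10k/y)\big)\le2+\Lambda|\zeta|.$$
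Replacing $\nu$ by $-\nu$ covers the left half-disc, and proves (8).

**Step 3: a Lipschitz test function.** Let $h(x)=\min\{1,\Lambda\cdot\mathrm{dist}(x,\mathbb T\setminus\Omega)\}$. By (8) and the Schwarz lemma, $|u(x+z)-u(x)|\le C\Lambda|z|\,\mathcal E(x)$ whenever $|z|\le1/\Lambda$. Hence $h\ge c\,u_-/\mathcal E$. Hölder's inequality and (7) give
$$\int uh^2\le-c\int\frac{u_-^3}{\mathcal E^2}\le-c\,\frac{\omega^3}{(\int\mathcal E\mathbf 1_\Omega)^2}\le-c\,\omega.\tag9$$

Let $\bar u$ be $u$ clipped to $[-e^{10k},e^{10k}]$. Since $\|u\|_2\le1$, we have $\int|u-\bar u|\le e^{-10k}$. Define
$$W(x)=\max\Big\{e^{-10k},\ \sup_{z\in\mathbb R^n}|\bar u(x+z)|\,e^{-\Lambda|z|}\Big\}.$$
Then $\ln W$ is $\Lambda$-Lipschitz, and $|\bar u|\le W\le C\mathcal E$. The last inequality uses (8) for $|z|\le R$, and $\Lambda R\ge20k$ for $|z|>R$. Since $h\le\mathbf 1_\Omega$ and $|\nabla h|\le\Lambda\mathbf 1_\Omega$ almost everywhere, (7) gives
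$$\|h\|_W^2\le C\omega,\qquad\|\nabla h\|_W^2\le C\Lambda^2\omega .$$

**Step 4: smoothing.** Apply Lemma A.2 with $M=\lceil\log_2k\rceil$, $K=\lfloor k/M\rfloor$ and $\sqrt s=\delta/(M^3\Lambda)$, where $\delta$ is a small constant. The function $g=\mathcal Sh$ satisfies $\|g-h\|_W\le C\delta\sqrt\omega$. Therefore $\big|\int\bar u\,(g^2-h^2)\big|\le C\delta\omega$.

Expanding $\mathcal S$ in heat operators shows that $g=T_{Ks}\varphi$, with $|\varphi|\le2^{MK}\le2^k$. In particular $|g|\le2^k$. Combining these bounds with (9), for small $\delta$ and large $k$,
$$\int ug^2\le-c\,\omega+C\delta\omega+2\cdot4^ke^{-10k}\le-\tfrac c2\,e^{-k}.$$

On the other hand, $Ks=\Theta(t/M^9)$. So $d(Ks)^2/(4A^2)$ is at least a constant times $dt^2/\log^{20}n$, which exceeds $10k$ for large $n$. Lemma A.1 gives $\int ug^2\ge-4\cdot4^ke^{-10k}$. Since $k\ge\log n$, the two bounds are contradictory for large $n$. □
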